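\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\R{{\mathbb{R}}}
\def\J{{\mathcal{J}}}
\def\V{{\mathcal{V}}}
\def\T{{\mathcal{T}}}
\def\U{{\mathcal{U}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Envelope theorem and smoothness of the value function]{Envelope theorem and exact smoothness of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The envelope theorems of Blot and Yilmaz give one derivative of the value function of a problem of Bolza whose solution has directional derivatives with respect to the parameter. We determine how many derivatives such an assumption yields when the data are $C^4$ in the state, the control and the parameter, the terminal constraints are qualified, and the active ones remain active. No second-order condition is imposed. If the optimal control has derivatives in two opposite directions, for the uniform norm, then along that line the value function is a cubic polynomial up to $O(s^4\ln^2(1/|s|))$. If the optimal control is Lipschitz in the parameter, then the value function is $C^3$ and its third differential has the modulus $\delta\ln^2(1/\delta)$. Quartic problems with controls in $\ell^2$ show that no lower power of the logarithm works in either statement. A scalar linear-quadratic problem already needs one logarithm.
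\end{abstract}
\maketitle

\section{Introduction}
We study the smoothness of the value $V[\pi]$ of the parameterized problem of Bolza
\[
({\mathcal B},\pi)
\left\{
\begin{array}{cl}
{\rm Maximize} & \int_0^T f^0(t,x(t),u(t),\pi)\,dt + g^0(x(T),\pi) \\
{\rm subject\ to} & x \in PC^1([0,T], \Omega),\ u \in NPC^0_R([0,T], U)\\
 & \underline{d}x(t) = f(t,x(t), u(t),\pi) \text{ on } [0,T], \ x(0) = \xi_0\\
 & g^i(x(T),\pi) \geq 0 \quad (1\le i\le m)\\
 & h^j(x(T),\pi) = 0 \quad (1\le j\le q).
\end{array}\right.
\]
Blot and Yilmaz \cite{BY}, extending \cite{BY2}, start from a family of solutions $(x[\pi],u[\pi])$ which has directional derivatives in $\pi$. They prove three results. The variation $D^+_GV[\pi_0;\delta\pi]$ exists if these derivatives exist at $\pi_0$ in the direction $\delta\pi$. The function $V$ is G\^ateaux differentiable at $\pi_0$ if they exist in all directions. It is $C^1$ if they exist at all nearby points and the family is continuous at $\pi_0$. Their data are only once differentiable. Since any function of $\pi$ can be added to $g^0$, such data cannot give a second derivative. We ask how far the three conclusions can be pushed when the data are smooth and the assumptions on the solutions are kept.

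When the second variation is nondegenerate, the implicit function theorem makes $V$ as smooth as the data; see \cite{BKP} for expansions of high order in a bilinear problem. A feature of \cite{BY} is that nondegeneracy is not assumed. For possibly degenerate problems, the literature on marginal functions deals mainly with order two: second-order expansions in \cite{BS}, $C^{1,1}$ regularity in \cite{An}, and Kiselman's $C^\infty$ convex body whose shadow is not $C^2$ \cite{Ki}. The closest result to ours is Wigner's $2n+1$ rule \cite{Wi,Go}, by which one derivative of a stationary point determines three derivatives of the stationary value. Theorem \ref{th1} is this rule for $({\mathcal B},\pi)$, and we claim no novelty for it.

We show that a \emph{maximizer} which is controlled on \emph{both} sides of $\pi_0$ gives almost a fourth derivative, and that the loss is the square of a logarithm. To our knowledge both the estimate and the matching example are new. The table collects the results, with $\lambda(s):=\ln(1/|s|)$ and $\varepsilon>0$ arbitrarily small. Its middle column assumes $C^4$ data, a qualification condition, and that active constraints remain active.

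\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Assumption on $[\pi\mapsto u[\pi]]$ & Conclusion on $V$ & Example\\ \hline
derivative in one direction & cubic $+\ o(s^3)$, $s\downarrow0$ & $V\asymp s^{3+\varepsilon}$\\
derivatives in two opposite directions & cubic $+\ O(s^4\lambda(s)^2)$ & $V\asymp s^4\lambda(s)^{2-\varepsilon}$\\
Lipschitz & $D^3V$ has modulus $\delta\lambda(\delta)^2$ & $V\asymp s^4\lambda(s)^{2}$\\
differentiable everywhere & $C^1$, by \cite{BY} & no modulus for $DV$
\end{tabular}
\end{center}

The examples in the second and third rows have controls in $\ell^2$, as the setting of \cite{BY} allows. With a scalar state and a scalar control we reach $V\asymp s^4\lambda(s)$. We do not determine the best power of the logarithm for finite-dimensional problems; it lies between $1$ and $2$.

Section 2 contains the upper bounds. We state them in a first subsection, remove the constraints in a second one, and prove the three statements in the remaining ones. Section 3 contains the lower bounds, with the statements first and then one subsection for each proof.

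\section{Expansions of the value function}
We use the setting of \cite[Section 3]{BY}. The set $\Omega$ is open in a Banach space $X$, the set $U$ is open in a normed space $Y$, and $\pi$ lies in a normed space $Z$. We allow $m=0$ and $q=0$. The space $\U:=NPC^0_R([0,T],Y)$ consists of the piecewise continuous functions which are right-continuous on $[0,T[$ and left-continuous at $T$. It carries the norm $\|\cdot\|_\infty$, to which every statement on $[\pi\mapsto u[\pi]]$ refers. The functions whose values and one-sided limits lie in $U$ form its open subset $NPC^0_R([0,T],U)$. The derivative $\underline dx$ of a piecewise $C^1$ function is normalized in the same way.

\subsection{Main results}
We fix $\pi_0\in Z$.

\noindent{\bf Condition on the data.}
\begin{itemize}
\item[{\bf (D)}] The functions $f^0$ and $f$, and their Fr\'echet differentials of order at most $4$ with respect to the last three variables, exist and are continuous on $[0,T]\times\Omega\times U\times Z$. The functions $g^i$ and $h^j$ are $C^4$.
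\end{itemize}
{\bf Condition on the solutions.}
\begin{itemize}
\item[{\bf (S)}] A solution $(x[\pi],u[\pi])$ of $({\mathcal B},\pi)$ is given for each $\pi$ in an open neighborhood $P$ of $\pi_0$.
\end{itemize}
{\bf Conditions on the terminal constraints.} Let $\phi^1,\dots,\phi^d$ list the $h^j$ and those $g^i$, $i\ge1$, which vanish at $(x[\pi_0](T),\pi_0)$.
\begin{itemize}
\item[{\bf (Q)}] The forms $D_1\phi^k(x[\pi_0](T),\pi_0)\circ D_3f(T,x[\pi_0](T),u[\pi_0](T),\pi_0)$, $1\le k\le d$, are linearly independent.
\item[{\bf (A)}] $\phi^k(x[\pi](T),\pi)=0$ for all $\pi\in P$ and $1\le k\le d$.
\end{itemize}
Condition (Q) follows from (CVT1) of \cite{BY}. Condition (A) is automatic when $m=0$.

\begin{theorem}\label{th1}
Assume (D), (S), (Q), (A). If the right directional derivative $D^+_Gu[\pi_0;\delta\pi]$ exists, then there is a polynomial $\T$ of degree at most $3$ such that $V[\pi_0+s\,\delta\pi]=\T(s)+o(s^3)$ as $s\downarrow0$.
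\end{theorem}

\begin{theorem}\label{th2}
Assume (D), (S), (Q), (A), and that
\begin{equation}\label{calm}
\|u[\pi_0+s\,\delta\pi]-u[\pi_0]\|_\infty=O(|s|)\quad\text{as $s\to0$ from both sides.}
\end{equation}
Then there is a polynomial $\T$ of degree at most $3$ such that
\[
V[\pi_0+s\,\delta\pi]=\T(s)+O\big(s^4\lambda(s)^2\big)\quad\text{as } s\to0.
\]
\end{theorem}

Condition \eqref{calm} holds when both $D^+_Gu[\pi_0;\pm\delta\pi]$ exist. Under (SO-bis) of \cite{BY} it therefore holds for every $\delta\pi$.

\begin{corollary}\label{cor}
Assume (D), (S), (Q), (A), and that $[\pi\mapsto u[\pi]]$ is Lipschitz near $\pi_0$. Then there are a constant $C$ and a ball around $\pi_0$ on which $V$ is $C^3$ in the sense of Fr\'echet and
\[
\|D^3V[\pi']-D^3V[\pi]\|\le C\,\delta\,\lambda(\delta)^2,\qquad \delta:=\|\pi'-\pi\|>0.
\]
If $Z=\R$, then $V$ is also four times differentiable almost everywhere near $\pi_0$.
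\end{corollary}

\begin{remark}
Under the assumptions of \cite[Theorem 3.1]{BY} the multipliers are continuous \cite[Lemma 3.5]{BY}. So (A) holds, for a smaller $P$, if the active inequalities have positive multipliers at $\pi_0$. Without (A), Theorem \ref{th2} and Corollary \ref{cor} fail. Indeed, maximizing $-\int_0^1u^2dt$ under $x'=u$, $x(0)=0$, $x(1)\ge\pi$ gives $u[\pi]=\pi^+$ and $V[\pi]=-(\pi^+)^2$.
\end{remark}

\subsection{Reduction to a problem without constraints}
\begin{lemma}\label{red}
Assume (D), (S), (Q), (A). There exist a normed space $W$, a bounded linear map $\Pi:\U\to W$, numbers $M>0$ and $0<\eta\le r/2$, and a real function $J$ with the following properties.
\begin{itemize}
\item[(i)] $J$ is $C^4$ near $\{(v,\pi)\in W\times Z:\|v\|\le r,\ \|\pi-\pi_0\|\le r\}$, and its differentials of orders $0$ to $4$ are bounded by $M$ on this set.
\item[(ii)] If $\pi\in P$ and $\|\pi-\pi_0\|+\|u[\pi]-u[\pi_0]\|_\infty\le\eta$, then $v[\pi]:=\Pi(u[\pi]-u[\pi_0])$ satisfies $\|v[\pi]\|\le r/2$ and
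\[
V[\pi]=J(v[\pi],\pi)=\max_{\|v\|\le r}J(v,\pi).
\]
\end{itemize}
\end{lemma}
\begin{proof}
A piecewise continuous function has relatively compact range, and a continuous map is uniformly continuous at the points of a compact set. Hence, by (D), the Nemytskii operators of $f$ and $f^0$ are $C^4$ on $C^0([0,T],\Omega)\times NPC^0_R([0,T],U)\times Z$ for the uniform norms. We use the implicit function theorem twice. It needs completeness only for the space of the unknown.

The differential in $x$ of $x-\xi_0-\int_0^\cdot f(t,x(t),u(t),\pi)\,dt$ is the identity minus a Volterra operator, so it is invertible. The trajectory is therefore a $C^4$ function ${\sf x}(u,\pi)$ near $(u[\pi_0],\pi_0)$. By uniqueness for the Cauchy problem, $x[\pi]={\sf x}(u[\pi],\pi)$ whenever the right side is defined.

Put $\Gamma(u,\pi):=(\phi^k({\sf x}(u,\pi)(T),\pi))_k\in\R^d$. Let $R$ be the resolvent of the linearized equation. With all differentials taken along the solution for $\pi_0$,
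\[
D_1\Gamma\cdot h=\Big(D_1\phi^k\cdot\int_0^TR(T,t)\,D_3f(t)\,h(t)\,dt\Big)_k .
\]
For $y\in Y$ and $h=\varepsilon^{-1}1_{[T-\varepsilon,T]}\,y$, this tends to $(D_1\phi^k\cdot D_3f(T)y)_k$ as $\varepsilon\to0$. The range of $D_1\Gamma$ is closed, so it is $\R^d$ by (Q).

Let $W:=\ker D_1\Gamma$, let $W'$ be a $d$-dimensional complement, and let $\Pi$ be the projection onto $W$ along $W'$. Near $(u[\pi_0],\pi_0)$, the equation $\Gamma=0$ is equivalent to $u=u[\pi_0]+v+\psi(v,\pi)$ with $v\in W$, where $\psi$ is $C^4$ with values in $W'$. Let $J(v,\pi)$ be the criterion at this control. For small $r$ we have (i). All these controls are then admissible, because the remaining inequalities stay strict. By (A), $u[\pi]$ is one of them when $\eta$ is small, which gives (ii).
\end{proof}

Restricting $J$ to a half-line or a line of parameters leads to the following situation.
\begin{itemize}
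\item[{\bf (L)}] $W\times\R$ has the norm $\|v\|+|s|$. The function $\J$ is $C^4$ near $\{\|v\|\le r,\ |s|\le r\}$, and its differentials of orders $0$ to $4$ are bounded there by $M$. The set $\Sigma$ is $[0,r_1]$ or $[-r_1,r_1]$, where $0<r_1\le r$ and $Lr_1<r$. For $s\in\Sigma$ we have $\|v(s)\|\le L|s|$ and
\[
\V(s):=\J(v(s),s)=\max_{\|v\|\le r}\J(v,s).
\]
\end{itemize}
We identify $W$ with $W\times\{0\}$ and set
\[
w(s):=(v(s),s),\quad c_0:=\J(0),\quad c_1:=\partial_s\J(0),\quad B:=D^2\J(0),\quad \Theta:=D^3\J(0).
\]
The form $D\J(w(s))$ vanishes on $W$ for each $s\in\Sigma$, and $w(0)=0$. Taylor's formula thus gives, for $w=(v,s)$ and $h\in W$,
\begin{gather}
\J(w)=c_0+c_1s+\tfrac12B(w,w)+\tfrac16\Theta(w,w,w)+O(\|w\|^4),\label{tay}\\
B(w(s),h)+\tfrac12\Theta(w(s),w(s),h)=O(|s|^3\|h\|).\label{stat}
\end{gather}

\subsection{Proof of Theorem \ref{th1}}
We may assume $\|\delta\pi\|=1$. By Lemma \ref{red}, (L) holds with $\J(v,s)=J(v,\pi_0+s\,\delta\pi)$ and $\Sigma=[0,r_1]$. Moreover $w(s)=se+k(s)$ with $e\in W\times\{1\}$, $k(s)\in W$ and $k(s)=o(s)$. By \eqref{stat}, $B(w(s),h)=O(s^2\|h\|)$. Dividing by $s$ and letting $s\to0$ gives $B(e,h)=0$ for all $h\in W$. Hence
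\[
B(w(s),w(s))=s^2B(e,e)+B(w(s),k(s))=s^2B(e,e)+o(s^3).
\]
Also $\Theta(w(s),w(s),w(s))=s^3\Theta(e,e,e)+o(s^3)$. Now apply \eqref{tay}. \qed

\subsection{Proof of Theorem \ref{th2}}
By Lemma \ref{red} and \eqref{calm}, it is enough to prove the next lemma.

\begin{lemma}\label{key}
Assume (L) with $\Sigma=[-r_1,r_1]$. There exist $C,s_0>0$, depending only on $r,r_1,M,L$, and a polynomial $\T$ of degree at most $3$ with coefficients bounded by $C$, such that for $0<|s|\le s_0$
\begin{gather}
|\V(s)-\T(s)|\le Cs^4\lambda(s)^2,\label{up}\\
\V(s)+\V(-s)-\T(s)-\T(-s)\ge-Cs^4.\label{low}
\end{gather}
\end{lemma}

The idea is to extrapolate the maximizers at $-s,0,s$ along a parabola, and to use the result as a competitor at $\pm2s$. This shows that halving $s$ adds at most a constant to the \emph{square root} of the fourth-order coefficient of $\V$.

\begin{proof}
All constants depend only on $r,r_1,M,L$. Choose $s_0>0$ with $2s_0\le\min\{r_1,1/3\}$ and $6Ls_0\le r$.

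\smallskip\noindent
{\bf 1$^{\rm st}$ step: the third differential is controlled by the second.}
Since $0$ maximizes $\J(\cdot,0)$, the formula $a(h):=(-B(h,h))^{1/2}$ defines a seminorm on $W$. Let $h\in W$ with $\|h\|=1$, and let $0<\tau\le r$. From $\J(\pm\tau h)\le\J(0)$ we get
\[
|\Theta(h,h,h)|\le 3a(h)^2/\tau+M\tau/4 .
\]
Take $\tau=r\,a(h)/\sqrt M$, or let $\tau\to0$ if $a(h)=0$. By homogeneity, $|\Theta(h,h,h)|\le Ca(h)\|h\|^2$ on $W$. The polarization formula for three unit vectors then gives, for $h,k,l\in W$,
\begin{equation}\label{gl}
|\Theta(h,k,l)|\le C\big(a(h)\|k\|\|l\|+\|h\|a(k)\|l\|+\|h\|\|k\|a(l)\big).
\end{equation}
Inequalities of this kind go back to Glaeser \cite{Gl} and to Fefferman and Phong \cite{FP}.

\smallskip\noindent
{\bf 2$^{\rm nd}$ step: the second-order coefficient.}
Let $E:=W\times\{1\}$ and $c_2:=\sup_{e\in E}B(e,e)$. For $\tau>0$, the vector $\bar e_\tau:=w(\tau)/\tau\in E$ has norm at most $L+1$. By \eqref{stat}, $B(\bar e_\tau,h)=O(\tau\|h\|)$ on $W$. So for $e\in E$,
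\[
B(e,e)=B(\bar e_\tau,\bar e_\tau)+2B(\bar e_\tau,e-\bar e_\tau)-a(e-\bar e_\tau)^2\le B(\bar e_\tau,\bar e_\tau)+C\tau(1+\|e\|).
\]
It follows that $c_2=\lim_{\tau\downarrow0}B(\bar e_\tau,\bar e_\tau)$, and so $|c_2|\le C$.

Put $\alpha(e):=(c_2-B(e,e))^{1/2}$. For $e,e'\in E$ and $h\in W$ we have
\begin{equation}\label{cs}
|B(e,h)|\le\alpha(e)\,a(h),\qquad a(e-e')\le\alpha(e)+\alpha(e').
\end{equation}
The first inequality holds because $B(e+\tau h,e+\tau h)\le c_2$ for all $\tau\in\R$. The second follows from the first, since $a(e-e')^2=B(e',e-e')-B(e,e-e')$.

\smallskip\noindent
{\bf 3$^{\rm rd}$ step: the even part of $\V$.}
For $0<s\le s_0$, define $e_s\in E$ and $\rho_s\in W$ by
\[
w(\pm s)=\pm s\,e_s+s^2\rho_s .
\]
Then $\|e_s\|\le L+1$ and $\|\rho_s\|\le L/s$. Set $a_s:=a(\rho_s)$ and $b_s:=\alpha(e_s)/s$. Adding and subtracting \eqref{stat} at $s$ and $-s$ gives, for $h\in W$,
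\begin{align}
2B(\rho_s,h)+\Theta(e_s,e_s,h)+s^2\Theta(\rho_s,\rho_s,h)&=O(s\|h\|),\label{ev}\\
B(e_s,h)+s^2\Theta(e_s,\rho_s,h)&=O(s^2\|h\|).\label{od}
\end{align}
By \eqref{gl}, and then by \eqref{ev} with $h=\rho_s$,
\begin{equation}\label{two}
s^2\Theta(\rho_s,\rho_s,\rho_s)=O(a_s),\qquad \Theta(e_s,e_s,\rho_s)=2a_s^2+O(1+a_s).
\end{equation}

For $0<\sigma\le2s_0$ put
\[
\nu(\sigma):=\sigma^{-4}\big(\V(\sigma)+\V(-\sigma)-2c_0-c_2\sigma^2\big).
\]
Let $e\in E$ and $\rho\in W$ satisfy $\|e\|\le L+1$ and $\sigma\|\rho\|\le2L$. Maximality gives $\V(\pm\sigma)\ge\J(\pm\sigma e+\sigma^2\rho)$. By \eqref{tay},
\begin{equation}\label{comp}
\nu(\sigma)\ge-\frac{\alpha(e)^2}{\sigma^2}-a(\rho)^2+\Theta(e,e,\rho)+\frac{\sigma^2}3\Theta(\rho,\rho,\rho)+O(1),
\end{equation}
with equality when $(\sigma,e,\rho)=(s,e_s,\rho_s)$. We use \eqref{comp} three times: with $(\sigma,\bar e_\tau,0)$ and $\tau\to0$, with $(s,e_s,\rho_s)$, and with $(2s,e_s,\rho_s)$. In view of \eqref{two}, this gives
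\begin{align}
\nu(\sigma)&\ge-C_0,\label{n0}\\
\nu(s)&=a_s^2-b_s^2+O(1+a_s),\label{n1}\\
\nu(2s)&\ge a_s^2-\tfrac14b_s^2-C(1+a_s).\label{n2}
\end{align}

Let $\mu:=\nu+C_0+1\ge1$. From \eqref{n0} and \eqref{n1} we get $b_s^2\le a_s^2+C(1+a_s)$. Inserting this in \eqref{n2} gives $\nu(2s)\ge\frac12a_s^2-C$, so $1+a_s\le C\sqrt{\mu(2s)}$. Comparing \eqref{n1} with \eqref{n2} now yields $\mu(s)\le\mu(2s)+C\sqrt{\mu(2s)}$. Hence
\[
\sqrt{\mu(s)}\le\sqrt{\mu(2s)}+C\qquad(0<s\le s_0).
\]
Since $\mu\le C$ on $[s_0,2s_0]$, iteration gives $\sqrt{\mu(s)}\le C\lambda(s)$. Therefore
\begin{equation}\label{logs}
|\nu(s)|\le C\lambda(s)^2,\qquad a_s\le C\lambda(s),\qquad \alpha(e_s)\le Cs\lambda(s).
\end{equation}

\smallskip\noindent
{\bf 4$^{\rm th}$ step: the odd part of $\V$.}
Put $\vartheta_s:=\Theta(e_s,e_s,e_s)$. By \eqref{tay},
\[
\V(s)-\V(-s)=2c_1s+\tfrac13s^3\vartheta_s+2s^3B(e_s,\rho_s)+s^5\Theta(e_s,\rho_s,\rho_s)+O(s^4).
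\]
By \eqref{cs} and \eqref{logs}, $B(e_s,\rho_s)=O(s\lambda(s)^2)$. By \eqref{od} with $h=\rho_s$, the same bound holds for $s^2\Theta(e_s,\rho_s,\rho_s)$. So
\begin{equation}\label{odd}
\V(s)-\V(-s)=2c_1s+\tfrac13s^3\vartheta_s+O(s^4\lambda(s)^2).
\end{equation}

Let $s/2\le\sigma\le s$ and $k:=e_s-e_\sigma\in W$. Then $\|k\|\le2L$, and $a(k)\le Cs\lambda(s)$ by \eqref{cs} and \eqref{logs}. From \eqref{ev} and \eqref{gl},
\[
|\Theta(e_s,e_s,k)|\le2a_s\,a(k)+C\big(s\,a_s+a(k)+s\big)\le Cs\lambda(s)^2 .
\]
The same bound holds for $\Theta(e_\sigma,e_\sigma,k)$, and by \eqref{gl} for $\Theta(k,k,k)$. Since $\Theta$ is symmetric,
\[
\vartheta_s-\vartheta_\sigma=\tfrac32\Theta(e_s,e_s,k)+\tfrac32\Theta(e_\sigma,e_\sigma,k)-\tfrac12\Theta(k,k,k)=O(s\lambda(s)^2).
\]
Summing over dyadic scales, we see that $\vartheta_s$ has a limit $c_3$ as $s\downarrow0$, with $|c_3|\le C$ and $|\vartheta_s-c_3|\le Cs\lambda(s)^2$.

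Take $\T(s):=c_0+c_1s+\frac12c_2s^2+\frac16c_3s^3$. Then \eqref{up} follows from \eqref{logs} and \eqref{odd}, and \eqref{low} is \eqref{n0}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
Let $\pi$ lie in a small open ball around $\pi_0$, and let $\|\delta\pi\|=1$. By Lemma \ref{red}, condition (L) holds for
\[
\J(v,s):=J(v[\pi]+v,\pi+s\,\delta\pi),\qquad v(s):=v[\pi+s\,\delta\pi]-v[\pi],
\]
with radius $r/2$ and with constants independent of $\pi$ and $\delta\pi$. By Lemma \ref{key}, uniformly in $\pi$,
\begin{equation}\label{unif}
V[\pi+z]=\T_\pi(z)+O\big(\|z\|^4\lambda(\|z\|)^2\big),\qquad \T_\pi(z)=\sum_{k=0}^3\frac{c_k(\pi,z)}{k!}.
\end{equation}
Here $c_k(\pi,\tau z)=\tau^kc_k(\pi,z)$ for $\tau\in\R$, and $|c_k(\pi,z)|\le C\|z\|^k$. The rest is a standard converse of Taylor's theorem.

We first show that $\T_\pi$ is a polynomial. The function $V$ is continuous, and by \eqref{unif} its fourth differences satisfy $\Delta^4_zV=O(\|z\|^{7/2})$. Restrict $V$ to a finite-dimensional affine subspace. Let $\varphi$ be a test function with integral $1$, and set $V_\tau:=V-\int\Delta^4_{\tau z}V\,\varphi(z)\,dz$. Then $V-V_\tau=O(\tau^{7/2})$. Moreover $V_\tau=V*\psi_\tau$, where the $\psi_\tau$ are the $L^1$-normalized dilates of one test function. Hence
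\[
V_\tau-V_{2\tau}=(V-V_{2\tau})*\psi_\tau-(V-V_\tau)*\psi_{2\tau}
\]
is locally $O(\tau^{1/2})$ in the $C^3$ norm. Summing over $\tau=2^{-j}$ shows that the restriction of $V$ is $C^3$. So $c_k(\pi,\cdot)$ is a polynomial on every finite-dimensional subspace. By polarization, it is the diagonal of a bounded symmetric $k$-linear form $A_k(\pi)$ on $Z$.

Let $\delta=\|\pi'-\pi\|$ be small. By \eqref{unif}, the cubic polynomial $z\mapsto\T_{\pi'}(z)-\T_\pi(\pi'-\pi+z)$ is $O(\delta^4\lambda(\delta)^2)$ for $\|z\|\le\delta$. The same is then true of each of its homogeneous parts, so
\[
A_k(\pi')=\sum_{j=0}^{3-k}\frac1{j!}A_{k+j}(\pi)(\pi'-\pi)^j+O\big(\delta^{4-k}\lambda(\delta)^2\big)\qquad(0\le k\le3).
\]
For $k\le2$ this says that $DA_k=A_{k+1}$. For $k=3$ it is the announced modulus.

Finally let $Z=\R$. By \eqref{low}, $V[\pi+s]+V[\pi-s]-2V[\pi]-s^2V''[\pi]\ge-Cs^4$. Integrate against a nonnegative test function, divide by $s^4$ and let $s\to0$. This gives $V''''\ge-12C$ in the sense of distributions. So $V'''[\pi]+12C\pi$ is nondecreasing, and hence differentiable almost everywhere. \qed

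\section{Lower bounds}
In this section $Z=P=\R$, $\pi_0=0$, $\Omega=X=\R$, $\xi_0=0$, $U=Y$ and $g^0=0$. The \emph{problem with integrand $F$} is the one with $T=1$, $f=0$, no terminal constraint, and $f^0(t,\xi,y,\pi)=F(t,y,\pi)$. Any continuous control which maximizes $F(t,\cdot,\pi)$ at each time solves it. We write $\asymp$ when the ratio of the two sides stays between positive constants.

\subsection{Main results}
\begin{theorem}\label{ex1}
Let $\theta\in[\frac12,1]$ and $Y=\ell^2$. There is a continuous polynomial $F(y,\pi)$ of degree $4$ such that the problem with integrand $F$ has a unique solution for each $\pi$, and
\[
V[\pi]\asymp\pi^4\lambda(\pi)^{2\theta}\quad\text{as }\pi\to0 .
\]
The map $[\pi\mapsto u[\pi]]$ is Lipschitz near $0$, and it is $C^1$ on $\R$ if $\theta<1$.
\end{theorem}

By Taylor's formula, this gives $\sup_{|\pi|\le\delta}|V'''[\pi]-V'''[0]|\ge c\,\delta\lambda(\delta)^{2\theta}$ for small $\delta$. So the case $\theta=1$ attains the bounds of Theorem \ref{th2} and Corollary \ref{cor}. The cases $\theta<1$ show that the power $2$ cannot be lowered even for $C^1$ families of solutions.

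\begin{theorem}\label{ex2}
Let $Y=\R$.
\begin{itemize}
\item[(i)] For each $\theta\in\,]0,1]$ there is a linear-quadratic problem, with coefficients continuous in $t$ and polynomial in $\pi$, for which $V[\pi]\asymp\pi^4\lambda(\pi)^\theta$ as $\pi\to0$. It has a Lipschitz family of solutions, which is $C^1$ if $\theta<1$.
\item[(ii)] For each integer $n\ge7$ there is a polynomial integrand with a $C^1$ family of solutions and $V[\pi]\asymp|\pi|^{4+6/n}$ as $\pi\to0$.
\item[(iii)] For each integer $n\ge4$ there is a polynomial integrand with a continuous family of solutions such that $D^+_Gu[0;1]$ exists and $V[\pi]\asymp\pi^{3+3/n}$ as $\pi\downarrow0$.
\end{itemize}
\end{theorem}

So $V$ need not be $C^{3,1}$ in Corollary \ref{cor}, even in dimension one. The exponent $4$ of Theorem \ref{th2} and the exponent $3$ of Theorem \ref{th1} are optimal for scalar polynomial problems. The last example shows that the Lipschitz assumption of Corollary \ref{cor} cannot be replaced by differentiability at every point.

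\begin{theorem}\label{ex3}
Let $Y=\R$, and let $\omega:\,]0,1]\to\,]0,\infty[$ tend to $0$ at $0$. There is a $C^\infty$ integrand with a family of solutions which is differentiable at every $\pi\in\R$, such that $V$ is $C^1$ and
\[
\limsup_{\pi,\pi'\to0,\ \pi\ne\pi'}\frac{|V'[\pi']-V'[\pi]|}{\omega(|\pi'-\pi|)}=+\infty .
\]
\end{theorem}

\begin{remark}
All these problems satisfy (D), (S), (Q), (A). In \cite{BY} one takes $m,q\ge1$. To arrange this, add two states with $x_i'=u_i$ and $x_i(0)=0$, add $-u_1^2-u_2^2$ to $f^0$, and impose $1+x_1(T)\ge0$ and $x_2(T)=0$. This changes neither $V$ nor the regularity of the solutions. The conditions of \cite[Section 3.1]{BY} other than (SO), (SO-bis) and (SO-ter) then hold. Indeed, the data are smooth in $(x,u,\pi)$, the solutions are continuous in $\pi$, the dynamics and the constraints are affine, each constraint is driven by its own control, and $Y$ is a Hilbert space. Thus every example with an everywhere differentiable family of solutions satisfies all the assumptions of \cite[Corollary 3.3]{BY}. Example (iii) satisfies those of \cite[Theorem 3.1]{BY}.
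\end{remark}

\subsection{Proof of Theorem \ref{ex1}}
The coordinate $y_j$ of the control will be active at the scale $|\pi|\approx2^{-j}$. Independent coordinates would each add a bounded amount to $V[\pi]/\pi^4$, which gives one logarithm. We couple them so that the coarser scales increase the concavity in $y_j$. The coordinate $y_j$ can then be pushed harder without moving farther.

\smallskip\noindent
{\bf 1$^{\rm st}$ step: the integrand and its maximizer.}
For $j\ge1$ put $s_j:=2^{-j}$ and $\beta_j:=j^{\theta-1/2}$, and set
\[
\gamma_{0j}:=1,\qquad \gamma_{ij}:=\beta_i\,j^{-\theta}\ \ (1\le i<j),\qquad\gamma_{ij}:=0\ \ (i\ge j).
\]
Then $\sum_i\gamma_{ij}^2\le2$ for each $j$. Hence $Q(y,h):=(\sum_j\gamma_{ij}y_jh_j)_{i\ge0}$ satisfies $\|Q(y,h)\|\le\sqrt2\,\|y\|\|h\|$ in the $\ell^2$ norms. Let
\[
Sy:=(0,s_1y_1,s_2y_2,\dots),\qquad z(y):=Sy+Q(y,y),\qquad b:=(s_j\beta_j)_{j\ge1},
\]
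and define
\[
F(y,\pi):=2\pi^2\langle b,y\rangle-\|z(y)\|^2-\pi^2\|y\|^2 .
\]
Since $z_0(y)=\|y\|^2$, the only maximizer for $\pi=0$ is $y=0$.

Let $\sigma:=\pi^2>0$. Define $\tilde F\ge F$ by replacing $z(y)$ with its coordinatewise positive part $z(y)^+$. Each $z_i$ is convex, so $\tilde F$ is strongly concave in $y$. It is also $C^1$. It therefore has a unique maximizer $y=y(\sigma)$, which is continuous in $\sigma>0$. With $\zeta:=z(y)^+$, the first-order condition reads
\begin{equation}\label{foc}
\kappa_jy_j=s_j(\sigma\beta_j-\zeta_j),\qquad \kappa_j:=\sigma+2\sum_i\gamma_{ij}\zeta_i\ge\sigma\qquad(j\ge1).
\end{equation}
Suppose $z_j(y)\le0$ for some $j\ge1$. Then $\zeta_j=0$, so $y_j>0$ and $z_j(y)\ge s_jy_j>0$, a contradiction. Hence $\zeta=z(y)$, the functions $F$ and $\tilde F$ agree at $y$, and $y$ is the unique maximizer of $F$.

Write $Q:=Q(y,y)$ and $A:=Dz(y)=S+2Q(y,\cdot)$. Then $Ay=\zeta+Q$, and \eqref{foc} becomes
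\begin{equation}\label{foc2}
\sigma\langle b-y,h\rangle=\langle\zeta,Ah\rangle\qquad(h\in\ell^2).
\end{equation}
The Hessian of $-\frac12F$ in $y$ is
\[
H(k,h):=\langle Ak,Ah\rangle+\sum_j\kappa_jk_jh_j .
\]
It is coercive, so $y$ is a $C^\infty$ function of $\sigma>0$ by the implicit function theorem.

\smallskip\noindent
{\bf 2$^{\rm nd}$ step: the coordinates of $y$ are nonnegative.}
For every $\kappa>0$,
\begin{equation}\label{sum}
\sum_{j\ge1}\frac{\kappa s_j^2}{(s_j^2+\kappa)^2}\le\frac14+\frac1{\ln4}<1,
\end{equation}
because the summand is a unimodal function of $j\in\R$ with maximum $1/4$ and integral $1/\ln4$. Since $\zeta_j=s_jy_j+Q_j$, equation \eqref{foc} gives
\[
y_j=\frac{s_j(\sigma\beta_j-Q_j)}{s_j^2+\kappa_j},\qquad Q_j=\beta_j\sum_{l>j}l^{-\theta}y_l^2\qquad(j\ge1).
\]
We claim that $Q_j\le\sigma\beta_j$ for all $j\ge1$. This is true for large $j$, because $y\in\ell^2$. If it is true for all $l>j$, then $0\le y_l\le\sigma s_l\beta_l/(s_l^2+\sigma)$ for these $l$. As $l^{-\theta}\beta_l^2\le1$, inequality \eqref{sum} with $\kappa=\sigma$ gives $Q_j\le\sigma\beta_j$. The claim follows by downward induction. Using \eqref{foc} again, we obtain
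\begin{equation}\label{bds}
0\le y_j\le\frac{\sigma s_j\beta_j}{s_j^2+\kappa_j},\qquad
\frac{s_j^2}{s_j^2+\kappa_j}\,\sigma\beta_j\le\zeta_j\le\sigma\beta_j\qquad(j\ge1).
\end{equation}

\smallskip\noindent
{\bf 3$^{\rm rd}$ step: the size of $y$ and of $V$.}
From now on $\sigma$ is small, and $c,C>0$ do not depend on $\sigma$. Define $N$ by $4^{-N-1}<\sigma\le4^{-N}$, so that $N\asymp\lambda(\pi)$. Call an index $j\ge1$ \emph{low} if $j\le N/2$, \emph{middle} if $N/2<j\le2N$, and \emph{high} if $j>2N$. Let $\kappa_*$ be the least $\kappa_j$ over the middle indices.

By \eqref{bds} we have $y_j\le\sigma\beta_j/s_j$, which we use for low $j$, and $y_j\le s_j\beta_j$, which we use for high $j$. For middle $j$ we use \eqref{sum} with $\kappa=\kappa_*$. This gives
\begin{equation}\label{y1}
\|y\|^2\le C\sigma^{3/2}N+C\sigma^2N^{2\theta-1}/\kappa_* .
\end{equation}
As $\kappa_*\ge\sigma$, we get $\zeta_0=\|y\|^2\le C\sigma N^\theta$. For $1\le j\le2N$ we have $\zeta_j\le\sigma\beta_j$. For high $j$, the bound $y_l\le s_l\beta_l$ gives $\zeta_j=s_jy_j+Q_j\le2s_j^2\beta_j$. Therefore
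\begin{equation}\label{zup}
\|\zeta\|\le C\sigma N^\theta,\qquad \sup_j\kappa_j\le\sigma+2\sqrt2\,\|\zeta\|\le C\sigma N^\theta .
\end{equation}

For low $i$ it follows that $s_i^2\ge\sqrt\sigma\ge\kappa_i$, so $\zeta_i\ge\sigma\beta_i/2$ by \eqref{bds}. Since $\sum_{i\le N/2}\beta_i^2\ge cN^{2\theta}$, we obtain
\begin{equation}\label{zlow}
\|\zeta\|\ge c\,\sigma N^\theta,\qquad \kappa_*\ge2(2N)^{-\theta}\sum_{1\le i\le N/2}\beta_i\zeta_i\ge c\,\sigma N^\theta .
\end{equation}
Now \eqref{y1} improves to
\begin{equation}\label{y2}
\|y\|^2\le C\sigma N^{\theta-1}.
\end{equation}
Taking $h=y$ in \eqref{foc2} gives $V[\pi]=\|\zeta\|^2+2\langle\zeta,Q\rangle+\sigma\|y\|^2$. We have $0\le Q\le\zeta$ coordinatewise. So \eqref{zup}, \eqref{zlow} and \eqref{y2} yield
\[
V[\pi]\asymp\sigma^2N^{2\theta}\asymp\pi^4\lambda(\pi)^{2\theta}.
\]

\smallskip\noindent
{\bf 4$^{\rm th}$ step: the derivative of $y$.}
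Let $\dot y:=\sigma\,dy/d\sigma$ and $k:=y-\dot y$. Differentiating \eqref{foc2} gives $H(\dot y,h)=\sigma\langle b-y,h\rangle=\langle\zeta,Ah\rangle$. Since $Ay=\zeta+Q$, it follows that
\begin{equation}\label{keq}
H(k,h)=\langle Q,Ah\rangle+\sum_j\kappa_jy_jh_j .
\end{equation}
Take $h=k$. The Cauchy--Schwarz inequality, \eqref{zup} and \eqref{y2} give
\[
H(k,k)\le\|Q\|^2+\sum_j\kappa_jy_j^2\le C\sigma^2N^{2\theta-1}.
\]
In particular $\|Ak\|\le C\sigma\sqrt N$ and $\|k\|^2\le C\sigma N$. We treat the three ranges in turn.

For the middle indices, $\sum k_j^2\le H(k,k)/\kappa_*\le C\sigma N^{\theta-1}$.

For the low indices, note that $\|Sk\|\le\|Ak\|+2\sqrt2\,\|y\|\|k\|\le C\sigma\sqrt N$. Hence $\sum k_j^2\le2^N\|Sk\|^2\le C\sigma^{3/2}N$.

For a high index $j$, let $h$ be the $j$-th unit vector. Then \eqref{keq} reads $\kappa_j\dot y_j=\langle Ak-Q,Ah\rangle$, and $\|Ah\|\le s_j+2\sqrt2\,y_j\le4s_j\beta_j$. So $|\dot y_j|\le C\sqrt N\,s_j\beta_j$, and the sum of the $\dot y_j^2$ over the high indices is at most $C\sigma^2N^2$.

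Together with \eqref{y2}, these bounds give $\|\dot y\|^2\le C\sigma N^{\theta-1}$. As $dy/d\pi=2\dot y/\pi$, we conclude that
\[
\frac{\|y\|}{|\pi|}+\Big\|\frac{dy}{d\pi}\Big\|\le C\lambda(\pi)^{(\theta-1)/2}
\]
for small $\pi\ne0$. The optimal control is the constant function $y$. It is therefore Lipschitz in $\pi$ near $0$, and it is $C^1$ if $\theta<1$. \qed

\subsection{Proof of Theorem \ref{ex2}}
{\bf (i)} Here the scales come from the dynamics, through a lacunary series of Weierstrass type. Fix $T>0$ with $\sin T=0$. Put $\varepsilon_j:=j^{(\theta-1)/2}$ and $\gamma(t):=\sum_{j\ge1}\varepsilon_j2^{-j}\cos(2^jt)$. We maximize
\[
\int_0^T\big(2\pi^2\gamma u-x^2-\pi^2u^2\big)\,dt\quad\text{under}\quad x'=u,\quad x(0)=x(T)=0 .
\]
The process
\[
u[\pi]:=\sum_ju_j\cos(2^jt),\qquad x[\pi]:=\sum_j2^{-j}u_j\sin(2^jt),\qquad u_j:=\frac{\pi^2\varepsilon_j2^{-j}}{4^{-j}+\pi^2},
\]
is admissible. The function $p:=2\pi^2(u[\pi]-\gamma)=-2\sum_j4^{-j}u_j\cos(2^jt)$ satisfies $p'=2x[\pi]$. So the first variation, in a direction $\xi$ with $\xi(0)=\xi(T)=0$, is $-\int_0^T(p\xi)'dt=0$. The criterion is concave, so the process is optimal. By orthogonality,
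\[
V[\pi]=\frac T2\,\pi^4\sum_j\frac{\varepsilon_j^2}{1+4^j\pi^2}\asymp\pi^4\lambda(\pi)^\theta .
\]
Since $|u_j|\le2^{-j}$, the map $[\pi\mapsto u[\pi]]$ is continuous. The series
\[
\sum_j\Big|\frac{du_j}{d\pi}\Big|=\sum_j\frac{2\varepsilon_j\,2^j|\pi|}{(1+4^j\pi^2)^2}
\]
converges locally uniformly for $\pi\neq0$, and its sum is bounded. If $\theta<1$ then $\varepsilon_j\to0$, so the sum tends to $0$ with $\pi$. This proves (i).

For (ii) and (iii) we use two facts, valid for $n\ge4$, $t\ge0$ and $\tau>0$:
\begin{equation}\label{facts}
t^n+\tau\ge t\,\tau^{1-1/n},\qquad \int_0^1\frac{t^2\,dt}{t^n+\tau}\asymp\tau^{3/n-1}\quad\text{as }\tau\downarrow0 .
\end{equation}

{\bf (ii)} Take $F:=2\pi^3ty-(t^n+\pi^2)y^2$. A solution is $u[\pi](t)=\pi^3t/(t^n+\pi^2)$ for $\pi\neq0$, and $u[0]=0$. By \eqref{facts}, $\|u[\pi]\|_\infty\le|\pi|^{1+2/n}$ and $\|\partial_\pi u[\pi]\|_\infty\le3|\pi|^{2/n}$, so the family is $C^1$. Moreover
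\[
V[\pi]=\pi^6\int_0^1\frac{t^2\,dt}{t^n+\pi^2}\asymp|\pi|^{4+6/n}.
\]

{\bf (iii)} Take $F:=2\pi^2ty-(t^n+\pi)y^2-y^4$. We have $F(t,|y|,\pi)\ge F(t,y,\pi)$, and for $y\ge0$ the function $F$ is strictly concave in $y^2$. So there is exactly one nonnegative maximizer $u[\pi](t)$. By uniqueness and coercivity it is continuous in $(t,\pi)$, and $u[0]=0$.

Let $\pi>0$ and $\bar y(t):=\pi^2t/(t^n+\pi)$. The first-order condition and \eqref{facts} give $0\le u[\pi]\le\bar y\le\pi^{1+1/n}$, so $D^+_Gu[0;1]=0$. Dropping $-y^4$ bounds $V[\pi]$ from above, and the control $\bar y$ bounds it from below. Hence
\[
V[\pi]=\pi^4\int_0^1\frac{t^2\,dt}{t^n+\pi}+O(\pi^{4+4/n})\asymp\pi^{3+3/n}.\qed
\]

\subsection{Proof of Theorem \ref{ex3}}
Choose an odd function $\varphi\in C^\infty(\R)$ which vanishes on $[0,1]$, is convex on $[0,\infty[$, and satisfies $\varphi(\eta)\ge\eta-2$ there. Let $\pi_j:=2^{-j}$, and let $\varepsilon_j\in\,]0,2^{-j}]$ be chosen later. The inverse $\eta_j$ of $\eta\mapsto\varphi(\eta)+\varepsilon_j\eta$ is smooth, odd and increasing. On $[0,\infty[$ it is concave, with $\eta_j(\tau)\le\tau+2$ and $\eta_j(\varepsilon_j)=1$. Put
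\[
F_j(y,\pi):=\int_0^y\big(\pi-\pi_j-\varphi(4^jv)-\varepsilon_j4^jv\big)\,dv .
\]
This function is strictly concave in $y$, with maximizer $y_j(\pi)=4^{-j}\eta_j(\pi-\pi_j)$. Its maximum $V_j$ satisfies $V_j'=y_j$.

For $\tau\ne0$ and all $\tau'$ we have $|\eta_j(\tau')-\eta_j(\tau)|\le2|\tau'-\tau|\,\eta_j(|\tau|)/|\tau|$. If $\tau\tau'\ge0$, this follows from concavity. Otherwise the left side is at most $2\eta_j(|\tau'-\tau|)$, and concavity applies because $|\tau'-\tau|\ge|\tau|$. So for $\pi\neq\pi_j$,
\begin{equation}\label{tail}
|y_j(\pi')-y_j(\pi)|\le L_j(\pi)|\pi'-\pi|,\qquad L_j(\pi):=2\cdot4^{-j}\Big(1+\frac2{|\pi-\pi_j|}\Big).
\end{equation}
For each fixed $\pi$, including $\pi=0$, we have $L_j(\pi)\to0$ as $j\to\infty$.

Choose continuous functions $\tilde\chi_j:[0,1]\to[0,1]$ with disjoint supports, each equal to $1$ on some open interval. Choose nonzero $C^\infty$ functions $\chi_j:[0,1]\to[0,1]$ supported in these intervals. We take $\chi_j$ so small that, \emph{for every} $\varepsilon_j\in\,]0,1]$, the derivatives of order at most $j$ of $\chi_j(t)F_j(y,\pi)$ are bounded by $2^{-j}$ for $|y|,|\pi|\le j$. Then $F:=\sum_j\chi_jF_j$ is $C^\infty$.

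The control $u[\pi]:=\sum_jy_j(\pi)\tilde\chi_j$ is continuous in $t$, because $y_j(\pi)\to0$. It maximizes $F(t,\cdot,\pi)$ for each $t$. The partial sums are smooth in $\pi$. By \eqref{tail}, at each fixed $\pi$ the difference quotients of the tails are uniformly small in $\|\cdot\|_\infty$. Hence $[\pi\mapsto u[\pi]]$ is differentiable everywhere.

With $m_j:=\int_0^1\chi_j\,dt>0$ we have $V=\sum_jm_jV_j$ and $V'=\sum_jm_jy_j$. The last series converges locally uniformly, and its terms are nondecreasing. So $V$ is $C^1$ and
\[
V'[\pi_j+\varepsilon_j]-V'[\pi_j]\ge m_j4^{-j}.
\]
The right side does not depend on $\varepsilon_j$. It remains to choose $\varepsilon_j$ so small that $j\,\omega(\varepsilon_j)\le m_j4^{-j}$. \qed

\end{document}
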